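# How Much Attack Budget Can Efficient Fair Regression Withstand?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the robust fair regression model of Jin and Lai extends beyond Euclidean attacks. The model has two groups and adds $\lambda$ times the gap between their mean-squared errors to the overall error. We measure a rank-one attack on the features in the $\ell_q$ norm. For $1<q\le2$, we give a randomized polynomial-time defender whose loss against budget $\eta/\gamma_s$ is at most $1+\varepsilon$ times the minimax value for budget $\eta$. Here $\gamma_s$ is the $L_s$ norm of a standard Gaussian and $1/q+1/s=1$. Our main result is a matching lower bound. Suppose that $\lambda$ exceeds the fraction $\pi_2$ of samples in the smaller group, and that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then, for $1<q<2$, no constant below $\gamma_s$ gives this guarantee for every $\varepsilon$. Under the same assumptions, if the attacker only changes one entry, changes one feature or deletes one feature, the approximation threshold is exactly $1+\lambda-\pi_2$. The budget threshold $\gamma_s$ also holds, on large datasets, for an attacker who inserts one data point.

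## I. Introduction

A regression model that informs decisions about people should be comparably accurate on different groups, even when its data are tampered with. Jin and Lai [1] combined these requirements in a minimax problem. A defender chooses a linear model to minimize the mean-squared error (MSE) plus $\lambda$ times the gap between the MSEs of two groups. An attacker who knows the model then inserts one sample or adds a rank-one matrix to the features, subject to a Euclidean budget. For the first attack, [1] solves global optimality conditions under a lower bound on the budget. For the second, it computes nearly stationary points.

Many attacks are not Euclidean. The motivating examples in [1] include changing one entry, changing one feature and deleting one feature. A large enough Euclidean ball contains these attacks, but it also contains much stronger ones, so one would like to defend against the actual threat. Without the fairness term, the defender's problem is convex for every norm. We show that with this term, the norm decides what can be computed.

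We let the defender lose a factor $\alpha$ in the objective and a factor $\gamma$ in the attack budget. For $\ell_q$ attacks with $1<q<2$, we determine the least $\gamma$ for which $\alpha$ can be arbitrarily close to one in polynomial time. It equals $1$ when $\lambda$ is at most the minority fraction $\pi_2$. As soon as $\lambda>\pi_2$, it jumps to
$$\gamma_s=(\mathbb E|g|^s)^{1/s},\qquad g\sim\mathcal N(0,1),\quad s=\frac q{q-1},$$
unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Beyond the jump, the threshold depends on neither $\lambda$ nor the group sizes.

The difficulty comes from the gap term. When $\lambda>\pi_2$, it can pay to raise the error of the better-served group. The attacker charges for the $\ell_s$ norm of the coefficients, so the defender must find a direction that raises this error and has small $\ell_s$ norm. Our lower bound embeds a hard geometric problem in this choice. Our algorithm rounds a convex relaxation while keeping the two signs of the gap in balance.

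For $q=1$, where the attacker changes one feature, the situation is worse. With $\lambda>\pi_2$ and the same complexity assumption, no constant reduction of the budget allows a ratio below $1+\lambda-\pi_2$, which a convex surrogate already achieves. The same ratio is optimal for changing one entry and for deleting one feature. Thus these three examples from [1] are hard to defend against near-optimally, although the Euclidean attack that contains them is easy.

Section II reviews related work. Section III treats the rank-one attack, Section IV attacks on a single feature, and Section V the inserted data point. Section VI gives numerical values and Section VII concludes. Proofs are in the appendices.

## II. Related Work

**Fair regression.** The gap between group MSEs measures the accuracy parity studied in [2]. Another nonconvex fairness constraint is handled exactly in [4], and minimizing the largest group error is tractable [6]. Hardness of learning under equalized odds is shown in [5]. We know of no earlier lower bound for the two-group objective of [1].

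**Robust learning.** Robust least squares is equivalent to norm regularization [7], [8], and robustness to feature deletion is studied in [9]. We take the idea of measuring efficiency by a loss in the budget from Awasthi, Dutta and Vijayaraghavan [3]. For quadratic threshold classifiers under $\ell_\infty$ attacks, they prove an $O(\sqrt{\log p})$ upper bound in dimension $p$ and a lower bound that is a power of $\log p$.

**Quadratic optimization.** Rounding with random signs in an eigenbasis is due to Nemirovski, Roos and Terlaky [10]. Deshpande, Tulsiani and Vishnoi [11] combined it with Khintchine's inequality to approximate $\ell_s$ subspace fitting within $\gamma_s$. Guruswami, Raghavendra, Saket and Wu [12] proved that factor optimal. We use their theorem, and those of [13]–[15], as the sources of our reductions. Our contribution is to carry the constant through the minimax problem without loss, in both directions and for every $\lambda>\pi_2$. For $q=2$, our rounding lemma is a form of Yuan's lemma [16], and algorithms for a fixed number of quadratics [17] offer another route to a global optimum. The main content here is the case $q\ne2$.

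## III. Rank-One Attack

### A. Problem formulation

The data are rational, with $X=[X_1;X_2]\in\mathbb R^{n\times p}$ and $y=[y_1;y_2]$. The groups have $n_1\ge n_2\ge1$ samples, and $\pi_j=n_j/n$. For a model $\beta$, write
$$r_j=y_j-X_j\beta,\quad E_j=\|r_j\|_2^2,\quad R_j=E_j/n_j,\quad \rho_j=\sqrt{R_j},$$
and $r=[r_1;r_2]$. The objective of [1] is
$$\ell(R_1,R_2)=\pi_1R_1+\pi_2R_2+\lambda|R_1-R_2|.$$

The attacker replaces $X$ by $X+cd^T$, where $\|c\|_2\|d\|_q\le\eta$ and $\eta>0$. Let $L_\eta(\beta)$ be the largest resulting objective, and let $\mathrm{OPT}_\eta=\min_\beta L_\eta(\beta)$. The case $q=2$ is the problem of [1]. By Hölder's inequality, $L_\eta$ is unchanged if the attacker may add any matrix whose rows satisfy $\sum_i\|\Delta_i\|_q^2\le\eta^2$.

Throughout, $\lambda\ge0$ and $q$ are fixed rationals, with $q=\infty$ also allowed. We put
$$\frac1q+\frac1s=1,\qquad \Lambda=\max\{0,\lambda-\pi_2\},\qquad W=1+\frac{\lambda}{\pi_2}.$$
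For $s=\infty$, we define $\gamma_\infty=2\sqrt{\ln(2p+2)}$.

An **$(\alpha,\gamma)$-defender** is a randomized polynomial-time algorithm that, given the data and $\eta$, returns with probability at least $2/3$ a model satisfying
$$L_{\eta/\gamma}(\beta)\le\alpha\,\mathrm{OPT}_\eta .$$

### B. Proposed method

We start with a convex baseline.

**Proposition 1.** *For every $q\in[1,\infty]$ and $\varepsilon>0$, there is a $(1+\Lambda+\varepsilon,1)$-defender. In particular, no loss of budget is needed when $\lambda\le\pi_2$.*

*Proof:* See Appendix A.

To improve on this ratio, we treat the inner and outer problems in turn.

**Maximization problem**

For $k,j\in\{1,2\}$, let $w_{kk}=\frac1n+\frac\lambda{n_k}$, and let $w_{kj}=\frac1n-\frac\lambda{n_j}$ for $j\ne k$. Then $\ell=\max_k\sum_jw_{kj}E_j$ and $|w_{kj}|\le W/n$. With $\tau=\eta\|\beta\|_s$ and $\mu>w_{kk}$, define
$$H_{k,\mu}(\beta)=\mu\tau^2+\sum_{j=1}^2\Big(w_{kj}+\frac{w_{kj}^2}{\mu-w_{kj}}\Big)E_j. \tag{1}$$

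**Lemma 1.** *For every $\beta$,*
$$L_\eta(\beta)=\max_k\inf_{\mu>w_{kk}}H_{k,\mu}(\beta)\ \ge\ \frac{(\|r\|_2+\tau)^2}{n}. \tag{2}$$
*Moreover, for $0<\varepsilon\le1$, each grid $\mathcal G_k=\{w_{kk}+i\varepsilon/n:1\le i\le\lceil W^2/\varepsilon^2\rceil\}$ contains a $\mu$ with $H_{k,\mu}(\beta)\le(1+\varepsilon)L_\eta(\beta)$.*

*Proof:* See Appendix B.

**Remark 1.** We do not use Proposition 5 of [1]. When $w_{12}<0$ and $0<\|r_2\|_2\le\tau$, its formula spends the whole budget on group 1 and also cancels the residual of group 2. It therefore overestimates the maximum.

**Minimization problem**

Fix $\mu_1\in\mathcal G_1$ and $\mu_2\in\mathcal G_2$. With $b=(b_0,\beta)$ and $b_0=1$, the two functions in (1) take the form
$$b^TQ_kb+a_k\|b_I\|_s^2,$$
where $a_k>0$, $I=\{1,\dots,p\}$, and $Q_k$ may be indefinite. For $s\ge2$, replacing $bb^T$ by $B$ gives the convex program
$$\min_{B\succeq0,\ B_{00}=1}\ \max_k\ \langle Q_k,B\rangle+a_k\nu(B),\qquad \nu(B)=\big\|(B_{ii})_{i\in I}\big\|_{s/2}. \tag{3}$$

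The rounding must satisfy two inequalities at once. After we divide them by $a_1$ and $a_2$, their norm terms coincide, so they differ by a quadratic form. We choose a rounding under which that form is constant.

**Lemma 2.** *Let $s\in[2,\infty]$, $I\subseteq\{0,\dots,p\}$, $0<\varepsilon\le1$ and $\chi=\min_ka_k/\max_ka_k$. Put*
$$h_k(b)=b^TQ_kb+a_k\|b_I\|_s^2/\gamma_s^2,$$
*and suppose that $\max_kh_k(b)\ge0$ whenever $b_0=1$. Let $B$ be feasible for (3) with value at most $v$, where $v>0$. Set*
$$A_k=\big(Q_k-(1+\varepsilon)v\,e_0e_0^T\big)/a_k,$$
*and factor $B=UU^T$ so that $U^T(A_1-A_2)U$ is diagonal. Let $b=U\xi$, where $\xi$ has independent uniform signs. With probability at least $\varepsilon^2\chi^2/48$,*
$$b_0^2\ge\varepsilon\chi/4\qquad\text{and}\qquad\max_kh_k(b/b_0)\le(1+\varepsilon)v.$$

*Proof:* See Appendix C.

The defender solves (3) for every pair of grid points, rounds each solution repeatedly, and keeps the best model.

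**Theorem 1.** *For $1\le q\le2$ and every $\varepsilon>0$, there is a $(1+\varepsilon,\gamma_s)$-defender. Its running time is polynomial in the input length and $1/\varepsilon$.*

*Proof:* See Appendix D.

Since $\gamma_2=1$, this solves the rank-one problem of [1] globally, to any relative accuracy.

### C. Lower bound

From now on, fix a rational $\pi_2\in(0,1/2]$ and assume $\lambda>\pi_2$. The lower bounds hold on datasets with exactly this minority fraction.

**Theorem 2.** *There is a constant $c_0=c_0(\lambda,\pi_2)>0$ for which the following hold.*

1. *Let $1<q<2$, $1\le\gamma<\gamma_s$ and $\alpha<\min\{\gamma_s/\gamma,2\}^{c_0}$. There is no $(\alpha,\gamma)$-defender unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *Let $q=1$, let $\gamma\ge1$ be any constant, and let $\alpha<1+\Lambda$. There is no $(\alpha,\gamma)$-defender unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
3. *Let $q=\infty$, with $\alpha,\gamma$ as in part 2. There is no $(\alpha,\gamma)$-defender unless NP has randomized quasipolynomial-time algorithms.*

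Part 1 matches Theorem 1, and parts 2 and 3 match Proposition 1. The proof has three ingredients.

**The source problem.** Let $P\in\mathbb Q^{N\times N}$ be an orthogonal projector, and let $C$ be a rational matrix with $CP=0$. Define
$$D_s(P,C)=\max\{\|C\beta\|_2:\ P\beta=0,\ \|\beta\|_s\le1\}.$$
The problem $\mathrm{Section}(s,\Gamma)$ is to distinguish $D_s\ge1$ (YES) from $D_s\le1/\Gamma$ (NO). We use three known results.

- **(F1)** For fixed $2<s<\infty$, it is NP-hard to approximate $\min_{\|z\|_2=1}\|Az\|_s$ within any constant smaller than $\gamma_s$ [12].
- **(F2)** It is NP-hard to approximate the width of a finite point set within any constant [13], [14]. The width is $\min_{\|z\|_2=1}\|Az\|_\infty$, where the rows of $A$ are the pairwise differences of the points.
- **(F3)** Unless NP has randomized quasipolynomial-time algorithms, $\max_{x\in V\setminus\{0\}}\|x\|_2/\|x\|_1$ cannot be approximated in polynomial time within any constant, for a given subspace $V$ [15, Theorem 1.1].

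In (F1) and (F2) we may assume that $A$ has full column rank. With $C=A^+$ and $P=I-AA^+$, the minimum equals $1/D_s$. In (F3), take $C$ and $P$ to be the projectors onto $V$ and $V^\perp$.

An algorithm for $\mathrm{Section}(s,\Gamma)$, run on a geometric sequence of rescalings of $C$, approximates $D_s$ within any constant larger than $\Gamma$. Hence, under the respective assumptions, $\mathrm{Section}(s,\Gamma)$ is hard for $\Gamma<\gamma_s$ when $2<s<\infty$, and for every constant $\Gamma$ when $s\in\{1,\infty\}$.

**A scalar problem.** The attack shifts each $\rho_j$ by some $u_j$, at a squared cost of $n_ju_j^2$. Therefore $L_\eta(\beta)=\Phi(\rho_1,\rho_2,\tau/\sqrt n)$, where
$$\Phi(\rho_1,\rho_2,t)=\max_{\pi_1u_1^2+\pi_2u_2^2\le t^2}\ell\big((\rho_1+u_1)^2,(\rho_2+u_2)^2\big).$$
We need only two properties of $\Phi$.

- **(P1)** It is continuous, nondecreasing in $t$, and homogeneous of degree two.
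- **(P2)** It satisfies $\Phi(\rho_1,\rho_2,0)=\ell(\rho_1^2,\rho_2^2)$ and $\Phi(\rho_1,\rho_2,t)\ge\ell(\rho_1^2+t^2,\rho_2^2)$.

For the last inequality, take $u_1=\sqrt{\rho_1^2+t^2}-\rho_1\le t$ and $u_2=0$. Now define
$$\varphi(\theta)=\min_{\rho\ge0}\Phi(1,\rho,\theta\rho).$$
This is the optimal loss when group 1 has error one and each unit of root-MSE in group 2 costs $\theta$ units of exposure to the attacker.

**Lemma 3.** *The function $\varphi$ is continuous, with $1\le\varphi\le1+\Lambda$, $\varphi(0)=1$, and $\varphi(\theta)=1+\Lambda$ for $\theta\ge1$. There is $c_0>0$ such that, for every $\kappa\in(1,2]$, some $\theta>0$ satisfies $\varphi(\kappa\theta)\ge\kappa^{c_0}\varphi(\theta)$.*

*Proof:* See Appendix E.

**The reduction.** The next proposition turns a gap in $D_s$ into a gap in the argument of $\varphi$.

**Proposition 2.** *Fix a rational $\theta>0$ and constants $\kappa>1$, $\gamma\ge1$, $\delta>0$. An instance of $\mathrm{Section}(s,\kappa\gamma)$ can be mapped in polynomial time to a dataset and a budget $\eta$ such that*
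$$\text{YES}\ \Rightarrow\ \mathrm{OPT}_\eta\le\varphi(\theta)+\delta,\qquad \text{NO}\ \Rightarrow\ \mathrm{OPT}_{\eta/\gamma}\ge\varphi(\kappa\theta)-\delta.$$

*Proof:* See Appendix F.

*Proof of Theorem 2:* Suppose that $\varphi(\kappa\theta)>\alpha\varphi(\theta)$. By continuity we may take $\theta$ rational. Choose $\delta$ with $\varphi(\kappa\theta)-\delta>\alpha(\varphi(\theta)+\delta)$. An $(\alpha,\gamma)$-defender then solves $\mathrm{Section}(s,\kappa\gamma)$: run it on the dataset of Proposition 2 and evaluate its output through the two-dimensional maximization defining $\Phi$.

For part 1, choose $1<\kappa<\min\{\gamma_s/\gamma,2\}$ with $\kappa^{c_0}>\alpha$, and take $\theta$ from Lemma 3. Since $\kappa\gamma<\gamma_s$, (F1) applies.

For parts 2 and 3, choose $\theta\in(0,1)$ so small that $\alpha\varphi(\theta)<1+\Lambda$, and set $\kappa=1/\theta$. Then (F2) and (F3) apply, respectively. ∎

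We also obtain bounds when no reduction of the budget is allowed.

**Corollary 1.** *Let $1<q<2$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The infimum of the ratios $\alpha$ for which an $(\alpha,1)$-defender exists lies between $\min\{\gamma_s,2\}^{c_0}$ and $1+W(\gamma_s^2-1)$. For fixed $\lambda>\pi_2$, it is $1+\Theta(2-q)$ as $q\uparrow2$.*

*Proof:* See Appendix G.

## IV. Attack on a Single Feature

In this section, we consider three attackers, each of whom may also leave the data unchanged:

- **(a)** add a vector of Euclidean norm at most $\eta$ to one column of $X$;
- **(b)** change one entry of $X$ by at most $\eta$;
- **(c)** set one column of $X$ to zero.

Attack (a) has the same $L_\eta$ as the case $q=1$, because the maximum of $d^T\beta$ over the $\ell_1$ ball is attained at a signed coordinate vector. Attack (c) has no budget, so $\gamma$ plays no role for it.

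**Theorem 3.** *Let $\lambda>\pi_2$. For each of (a), (b) and (c), the ratio $1+\Lambda+\varepsilon$ is attainable in polynomial time for every $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no $(\alpha,\gamma)$-defender with $\alpha<1+\Lambda$ and constant $\gamma$.*

*Proof:* See Appendix H.

For (a), Theorem 1 shows that reducing the budget by a factor $O(\sqrt{\log p})$ brings the ratio down to $1+\varepsilon$.

## V. Attack with One Adversarial Data Point

We now turn to the other attack of [1]. The attacker inserts a sample $(x_0,y_0)$ with $\|(x_0,y_0)\|_q\le\eta$ into a group of its choice. The objective is evaluated on all $n+1$ samples, and $L_\eta$, $\mathrm{OPT}_\eta$ and defenders are defined as before.

**Theorem 4.** *For this attack, the following hold.*

1. *For any $\lambda\ge0$, $1\le q\le2$ and $0<\varepsilon\le1$, there is a $(1+\varepsilon,\gamma_s)$-defender on datasets with $n\ge4\lambda/(\pi_2^2\varepsilon)$.*
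2. *For $\lambda>\pi_2$, all parts of Theorem 2 hold, with a possibly different $c_0>0$, even on datasets with $n$ larger than any given constant.*

*Proof:* See Appendix I.

## VI. Numerical Values

The table lists the threshold $1/\gamma_s$, the fraction of the budget against which an efficient defender can approach $\mathrm{OPT}_\eta$ when $\lambda>\pi_2$. The entries are evaluations of the formula, not experiments.

| $q$ | $2$ | $3/2$ | $4/3$ | $6/5$ | $10/9$ |
|---|---|---|---|---|---|
| $s$ | $2$ | $3$ | $4$ | $6$ | $10$ |
| $1/\gamma_s$ | $1$ | $0.856$ | $0.760$ | $0.637$ | $0.504$ |

For equal groups and $\lambda=1$, the approximation threshold for deleting one feature is $3/2$.

## VII. Conclusion

In this paper, we have determined the budget that an efficient fair defender must give up against $\ell_q$ attacks with $1<q<2$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Under the same assumption, a convex surrogate has the best possible ratio against three single-feature attacks. Three questions are left unsettled: the exact ratio at full budget for $1<q<2$, the growth of the budget factor with $p$ for $q=1$, and the range $2<q<\infty$. In that range, Proposition 2 applies as soon as the corresponding section problem is hard.

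## Appendix A: Proof of Proposition 1

We have
$$\ell=\max_{|\omega-\pi_1|\le\lambda}\ \omega R_1+(1-\omega)R_2.$$
Let $\ell_0$ be this maximum restricted to $\omega\in[0,1]$. If some $\omega>1$ is allowed, then so is $\omega=1$, and the term for $\omega$ is at most $\omega R_1\le(\pi_1+\lambda)\ell_0$. Similarly, the term for an allowed $\omega<0$ is at most $(\pi_2+\lambda)\ell_0$. Since $\pi_2\le\pi_1=1-\pi_2$,
$$\ell_0\le\ell\le(1+\Lambda)\ell_0. \tag{4}$$

For each fixed attack, $\ell_0$ is convex in $\beta$. Its maximum over attacks is therefore convex. That maximum, and an attack attaining it, can be approximated through a two-dimensional problem in the shifts of $\rho_1,\rho_2$. The ellipsoid method [19] thus minimizes it to any relative accuracy. The required bounds on the minimizer and the optimum are obtained as in Appendix D, since $\ell_0$ is at least the overall MSE. Now apply (4). ∎

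## Appendix B: Proof of Lemma 1

The attack changes $r$ by $z=-c\,d^T\beta$, which ranges over the ball $\|z\|_2\le\tau$. Taking $z$ parallel to $r$ gives the inequality in (2). For the equality, we fix $k$ and show that
$$G_k:=\max_{\|z\|_2\le\tau}\sum_jw_{kj}\|r_j+z_j\|_2^2=\inf_{\mu>w_{kk}}H_{k,\mu}.$$

For $\mu>w_{kk}\ge w_{kj}$, the function
$$\sum_jw_{kj}\|r_j+z_j\|_2^2+\mu(\tau^2-\|z\|_2^2)$$
is strictly concave in $z$. It is maximized at $z_j(\mu)=w_{kj}r_j/(\mu-w_{kj})$, with value $H_{k,\mu}$. Hence $G_k\le H_{k,\mu}$, with equality if $\|z(\mu)\|_2=\tau$.

If $\tau=0$, let $\mu\to\infty$. Suppose instead that $\tau>0$ and that $\|z(\mu)\|_2$ never equals $\tau$. It is continuous and tends to zero as $\mu\to\infty$, so it is always below $\tau$. This forces $r_k=0$. Spending the unused budget on group $k$ then gives $G_k\ge H_{k,\mu}-(\mu-w_{kk})\tau^2$. Let $\mu\downarrow w_{kk}$.

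For the grid, note that the sum in (1) is nonincreasing in $\mu$. Rounding $\mu$ up to the next grid point therefore costs at most $\varepsilon\tau^2/n$. If $\mu$ exceeds the last grid point, which is at least $w_{kk}+W^2/(\varepsilon n)$, lowering it to that point costs at most
$$\frac{W^2}{n^2}\cdot\frac{\varepsilon n}{W^2}(E_1+E_2)=\frac{\varepsilon\|r\|_2^2}{n}.$$
By (2), both costs are at most $\varepsilon L_\eta(\beta)$. ∎

## Appendix C: Proof of Lemma 2

The factorization exists: take $U=B^{1/2}O$, where the orthogonal matrix $O$ diagonalizes $B^{1/2}(A_1-A_2)B^{1/2}$. Since $\xi_i^2=1$, we have $b^T(A_1-A_2)b=\langle A_1-A_2,B\rangle$ for every $\xi$. The same index therefore maximizes $b^TA_kb$ for all $\xi$, and
$$\mathbb E\max_kb^TA_kb=\max_k\langle A_k,B\rangle. \tag{5}$$

Each $b_i$ is a weighted sum of signs with variance $B_{ii}$. For $2\le s<\infty$, the sharp Khintchine inequality [18] states that $\mathbb E|b_i|^s\le\gamma_s^sB_{ii}^{s/2}$. Jensen's inequality gives
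$$\mathbb E\|b_I\|_s^2\le\gamma_s^2\,\nu(B). \tag{6}$$
For $s=\infty$ and $\nu=\nu(B)>0$, comparing even moments with a Gaussian gives $\mathbb E\exp(b_i^2/(4\nu))\le\sqrt2$ for $i\in I$. Hence $\mathbb E\max_{i\in I}b_i^2\le4\nu\ln(\sqrt2(p+1))$, which implies (6). The case $\nu=0$ is trivial.

Define
$$F(b)=\max_k\frac{h_k(b)-(1+\varepsilon)vb_0^2}{a_k}=\max_kb^TA_kb+\frac{\|b_I\|_s^2}{\gamma_s^2},$$
and put $\sigma=\varepsilon v/\max_ka_k$. By (5), (6) and the assumption on $B$, we have $\mathbb EF\le-\sigma$. By homogeneity and continuity, $\max_kh_k(b)\ge0$ for all $b$. Thus
$$F(b)\ge-2vb_0^2/\min_ka_k. \tag{7}$$

Let $\mathcal E=\{F\le-\sigma/2\}$. Using $\mathbb Eb_0^4\le3$, (7) and the Cauchy–Schwarz inequality,
$$-\sigma\ge\mathbb EF\ge-\frac\sigma2-\frac{2v}{\min_ka_k}\sqrt{3\Pr(\mathcal E)}.$$
Hence $\Pr(\mathcal E)\ge\varepsilon^2\chi^2/48$. On $\mathcal E$, (7) gives $b_0^2\ge\varepsilon\chi/4$, and $F<0$ gives $h_k(b/b_0)\le(1+\varepsilon)v$ for both $k$. ∎

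## Appendix D: Proof of Theorem 1

Assume $\varepsilon\le1$. If $y=0$, then $\beta=0$ is optimal. Otherwise let $\bar x=1+\sum_{i,j}|X_{ij}|$. Since $\|y\|_2\le\|r\|_2+\bar x\|\beta\|_s$, (2) gives
$$\mathrm{OPT}_\eta\ge v_0:=\|y\|_2^2\min\{1,\eta/\bar x\}^2/n>0.$$
It also shows that a minimizer $\beta^*$ exists and satisfies $\eta^2\|\beta^*\|_s^2\le nL_\eta(0)$. We may therefore add the constraint $\operatorname{tr}B\le1+pnL_\eta(0)/\eta^2$ to (3).

For each pair $(\mu_1,\mu_2)\in\mathcal G_1\times\mathcal G_2$, set $a_k=\mu_k\eta^2$. Let $Q_k$ represent the sum in (1), with $E_j$ replaced by $\|b_0y_j-X_j\beta\|_2^2$. Lemma 1, applied with budget $\eta/\gamma_s$, gives
$$\max_kh_k(1,\beta)\ge L_{\eta/\gamma_s}(\beta)\ge0. \tag{8}$$
So Lemma 2 applies. Since $1/n\le\mu_k\le3W^2/(\varepsilon n)$, we have $\chi\ge\varepsilon/(3W^2)$.

Solve (3) within additive error $\varepsilon v_0$ by the ellipsoid method. Let $v$ be the larger of $v_0$ and the value found, and round $O(\varepsilon^{-2}\chi^{-2})$ times. Among all candidates from all pairs, return the one with the smallest left-hand side in (8).

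Consider the pair that Lemma 1 supplies for $\beta^*$. The matrix $B=(1,\beta^*)(1,\beta^*)^T$ is feasible with value at most $(1+\varepsilon)\mathrm{OPT}_\eta$, so $v\le(1+2\varepsilon)\mathrm{OPT}_\eta$. By Lemma 2 and (8), with probability at least $2/3$ the output satisfies
$$L_{\eta/\gamma_s}(\beta)\le(1+\varepsilon)(1+2\varepsilon)\,\mathrm{OPT}_\eta.$$

Finally, $W\le1+\lambda n$, so there are polynomially many pairs and repetitions. All quantities are bounded by $2^{\mathrm{poly}}$, while $v$, $\sigma$ and the successful values of $b_0^2$ are at least $2^{-\mathrm{poly}}$. The margin $\sigma/2$ in Appendix C therefore absorbs the errors from computing $U$ and the norms to polynomially many bits. Rescaling $\varepsilon$ completes the proof. ∎

## Appendix E: Proof of Lemma 3

For $\lambda>\pi_2$,
$$\ell(R_1,R_2)\ge\max\{R_1,\ \pi_2R_2,\ (1+\Lambda)R_1-\Lambda R_2\}. \tag{9}$$
The last two bounds follow from the definition of $\ell$. The first follows from the third if $R_1\ge R_2$, and from $\ell\ge\pi_1R_1+\pi_2R_2$ otherwise.

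By (P1), (P2) and (9), $\Phi(1,\rho,t)\ge\max\{1,\pi_2\rho^2\}$. Also $\Phi(1,0,0)=1+\Lambda$ and $\Phi(1,1,0)=1$. Thus $1\le\varphi\le1+\Lambda$ and $\varphi(0)=1$. The minimum may be restricted to $\rho\le\bar\rho:=\sqrt{(1+\Lambda)/\pi_2}$, so $\varphi$ is continuous. For $\theta\ge1$,
$$\Phi(1,\rho,\theta\rho)\ge(1+\Lambda)(1+\rho^2)-\Lambda\rho^2\ge1+\Lambda.$$

Choose $\theta_0\in(0,1)$ with $\varphi(\theta_0)\le\sqrt{1+\Lambda}$. For $\kappa\in(1,2]$, let
$$m=\Big\lceil\frac{\ln(1/\theta_0)}{\ln\kappa}\Big\rceil\le\frac{\ln(2/\theta_0)}{\ln\kappa}.$$
Since $\varphi(\kappa^m\theta_0)=1+\Lambda$, the ratios $\varphi(\kappa^{i+1}\theta_0)/\varphi(\kappa^i\theta_0)$ for $0\le i<m$ have product at least $\sqrt{1+\Lambda}$. One of them is at least $(1+\Lambda)^{1/(2m)}\ge\kappa^{c_0}$, where
$$c_0=\frac{\ln(1+\Lambda)}{2\ln(2/\theta_0)}.\qquad ∎$$

## Appendix F: Proof of Proposition 2

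**The dataset.** Given rational matrices $S,C$ with the same number of columns, we first construct data with
$$R_1=1+\|S\beta\|_2^2,\qquad R_2=\|C\beta\|_2^2. \tag{10}$$
Pad both matrices with zero rows to $K^2$ rows, where $K$ is a sufficiently large integer. Let $k_0$ be the denominator of $\pi_2$, and set $n=(2k_0K)^2$. Then $n_1$ and $n_2$ are multiples of $2K^2$.

Group 1 consists of equally many copies of the $2K^2$ samples $(\pm KS_i,1)$, where $S_i$ is the $i$th row of $S$. Group 2 consists of equally many copies of the $K^2$ samples $(KC_i,0)$. The cross terms in group 1 cancel, which gives (10).

We use $S=MP$, where $M$ is a large constant multiple of $N$, and the rational budget $\eta=\theta\sqrt n$.

**YES case.** There is a vector $\beta_0$ with $P\beta_0=0$, $\|C\beta_0\|_2=1$ and $\|\beta_0\|_s\le1$. For every $\rho\ge0$, (P1) gives $L_\eta(\rho\beta_0)\le\Phi(1,\rho,\theta\rho)$. Hence $\mathrm{OPT}_\eta\le\varphi(\theta)$.

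**NO case.** Take any $\beta$, and put $\Gamma=\kappa\gamma$ and $t=\theta\|\beta\|_s/\gamma$. Since $CP=0$ and $\|P\beta\|_s\le N\|P\beta\|_2$,
$$\rho_2=\|C(\beta-P\beta)\|_2\le\frac{\|\beta\|_s+N\|P\beta\|_2}{\Gamma}=\frac{t}{\kappa\theta}+\frac{N}{M\Gamma}\sqrt{\rho_1^2-1}. \tag{11}$$
Thus $t\ge\kappa\theta\rho_2-\delta_1\rho_1$, where $\delta_1=\theta N/M$. Write $\rho=\rho_2/\rho_1$. By (P1) and $\rho_1\ge1$,
$$L_{\eta/\gamma}(\beta)=\rho_1^2\,\Phi(1,\rho,t/\rho_1)\ge\Phi\big(1,\rho,\max\{0,\kappa\theta\rho-\delta_1\}\big).$$

If $\rho>\bar\rho$, the right-hand side exceeds $1+\Lambda\ge\varphi(\kappa\theta)$. On $[0,\bar\rho]$, uniform continuity makes it at least $\Phi(1,\rho,\kappa\theta\rho)-\delta$ once $\delta_1$ is a small enough constant. In both cases it is at least $\varphi(\kappa\theta)-\delta$. ∎

## Appendix G: Proof of Corollary 1

The lower bound is Theorem 2 with $\gamma=1$. For the upper bound, let $\kappa\ge1$ and $\|z\|_2\le\tau$. Replacing the residual $r+z$ by $r+\kappa z$ changes the objective by at most
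$$\frac Wn\Big(2(\kappa-1)\|r\|_2\tau+(\kappa^2-1)\tau^2\Big)\le\frac Wn(\kappa^2-1)(\|r\|_2+\tau)^2.$$
By (2), $L_{\kappa\eta}(\beta)\le\big(1+W(\kappa^2-1)\big)L_\eta(\beta)$. Apply this with $\kappa=\gamma_s$ and budget $\eta/\gamma_s$ to the output of Theorem 1.

The constant $c_0$ does not depend on $q$. The derivative of $\ln\gamma_s$ at $s=2$ is $\frac14\mathbb E[g^2\ln g^2]>0$, so $\gamma_s-1=\Theta(2-q)$ as $q\uparrow2$. ∎

## Appendix H: Proof of Theorem 3

Attack (a) is covered by Proposition 1 and Theorem 2. For (b) and (c), the upper bound follows from (4). The robust version of $\ell_0$ is a maximum of polynomially many convex quadratics, since in (b) convexity lets the attacker use only the changes $\pm\eta$. Both lower bounds reduce from $\mathrm{Section}(\infty,\Gamma)$ for a large constant $\Gamma$. In both, the loss of a given model can be evaluated by enumerating the entries or columns.

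**Changing one entry.** Use the dataset of Appendix F with $\kappa=1/\theta$. Attack (b) is a special case of (a), so in the YES case the optimum is at most $\varphi(\theta)$. This tends to one as $\theta\to0$.

In the NO case, the attacker picks a sample in group 1 and a coordinate where $|\beta_i|$ is largest. It changes that entry by $\eta/\gamma$, with the sign that enlarges the residual. This raises $R_1$ by at least $t^2$. By (11) and the Cauchy–Schwarz inequality,
$$\rho_2^2\le(1+\delta_2^2)(t^2+\rho_1^2-1),\qquad \delta_2=N/(M\Gamma).$$
Choose $M$ so that $\Lambda\delta_2^2\le1$. Then (9) gives
$$L_{\eta/\gamma}(\beta)\ge(1+\Lambda)(\rho_1^2+t^2)-\Lambda\rho_2^2\ge1+\Lambda.$$

**Deleting one feature.** Deleting a feature has the same effect as setting its coefficient to zero. A NO instance has $\|C\|_{\mathrm{op}}\le1$, because $CP=0$ and $\|\cdot\|_\infty\le\|\cdot\|_2$. We may therefore answer YES if $\|C\|_{\mathrm{op}}>1$, and assume otherwise.

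Use coefficients $\beta_{il}$ with $1\le i\le N$ and $l\in\mathbb Z_T$, where $T\ge3$. Put $\bar\beta_i=\frac1T\sum_l\beta_{il}$. For a rational constant $h>0$, construction (10) provides data with
$$R_1=1+\|P\bar\beta\|_2^2+h^2\sum_{i,l}(\beta_{il}-\beta_{i,l+1})^2,\qquad R_2=\|C\bar\beta\|_2^2.$$

In the YES case, set $\beta_{il}=(\beta_0)_i$. A deletion moves $\bar\beta$ by at most $1/T$ in Euclidean norm. So under every attack,
$$1\le R_1\le1+T^{-2}+2h^2,\qquad|\rho_2-1|\le1/T.$$
For small $h$ and large $T$, the loss is at most $1+\delta$.

In the NO case, suppose that $\beta$ has loss at most $1+\Lambda$. By (9), $R_1\le1+\Lambda$ under every attack. Deleting nothing shows that $\|P\bar\beta\|_2\le\sqrt\Lambda$. Deleting $(i,l)$ shows that $h|\beta_{i,l+1}|\le\sqrt\Lambda$. Hence, without deletion,
$$\rho_2\le\frac{\|\bar\beta\|_\infty+\|P\bar\beta\|_2}{\Gamma}\le\frac{\sqrt\Lambda\,(1+1/h)}{\Gamma}.$$
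By (9), the loss is at least $1+\Lambda-\Lambda\rho_2^2$, which is at least $1+\Lambda-\delta$ for large $\Gamma$. ∎

## Appendix I: Proof of Theorem 4

Let $b=(1,\beta)$ and $\tau=\eta\|b\|_s$. The squared residual $e$ of the inserted point ranges over $[0,\tau^2]$. If the point joins group $j$, and $j'$ is the other group, the objective is
$$J_j(e)=\frac{E_1+E_2+e}{n+1}+\lambda\left|\frac{E_j+e}{n_j+1}-\frac{E_{j'}}{n_{j'}}\right|.$$

**Upper bound.** Let $H_j$ be $J_j(\tau^2)$ with the absolute value signs removed. Then $H_j\le L_\eta$. If the term inside the absolute value is nonnegative, $J_j(e)\le H_j$. If it is negative,
$$J_j(e)\le H_{j'}+\frac{\lambda(E_1+E_2)}{n_2(n_2+1)}\le H_{j'}+\zeta L_\eta,\qquad\zeta=\frac{\lambda}{\pi_2^2n}.$$
Here we used $E_1+E_2\le(n+1)L_\eta$ and $(n+1)/(n_2+1)\le1/\pi_2$. Therefore, at every budget,
$$(1-\zeta)L_\eta\le\max\{H_1,H_2\}\le L_\eta.$$

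The functions $H_j$ have the form required by (3) and Lemma 2, with
$$I=\{0,\dots,p\},\qquad a_j=\eta^2\Big(\frac1{n+1}+\frac\lambda{n_j+1}\Big),\qquad\chi\ge1/W.$$
The inequality $L_\eta\ge\tau^2/(n+1)$ bounds the minimizer and gives $v_0=\eta^2/(n+1)$. Running the method of Appendix D on this single pair yields
$$L_{\eta/\gamma_s}(\beta)\le\frac{1+\varepsilon/4}{1-\zeta}\,\mathrm{OPT}_\eta.$$
For $\zeta\le\varepsilon/4$, the factor is at most $1+\varepsilon$.

**Lower bound.** Define
$$\Psi(\rho_1,\rho_2,t)=\max_{0\le u\le t^2}\max\big\{\ell(\rho_1^2+u/\pi_1,\rho_2^2),\ \ell(\rho_1^2,\rho_2^2+u/\pi_2)\big\}.$$
Replace $n+1$ and $n_j+1$ in $J_j(e)$ by $n$ and $n_j$. The new value differs from $J_j(e)$ by at most $(1+\lambda/\pi_2^2)/n$ times itself. Hence, uniformly in $\beta$,
$$L_\eta(\beta)=\big(1+O(1/n)\big)\,\Psi(\rho_1,\rho_2,\tau/\sqrt n).$$
The function $\Psi$ satisfies (P1) and (P2). So Lemma 3 holds for $\psi(\theta)=\min_{\rho\ge0}\Psi(1,\rho,\theta\rho)$.

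Take the dataset of Appendix F, and multiply both $X$ and $\eta$ by a small rational constant $\delta_3>0$. At the model $\beta/\delta_3$, the errors are still given by (10), and $\tau/\sqrt n=\theta\|(\delta_3,\beta)\|_s$. This lies between $\theta\|\beta\|_s$ and $\theta(\|\beta\|_s+\delta_3)$.

By monotonicity, the argument for the NO case applies unchanged to $\Psi$. By continuity, the YES value of $\Psi$ is arbitrarily close to $\psi(\theta)$ for small $\delta_3$. Increasing $K$ makes $n$ as large as required and the factor $1+O(1/n)$ negligible. Thus Proposition 2 holds with $\psi$ in place of $\varphi$, and the proof of Theorem 2 applies. ∎
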